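# A SHORT SELF-CONTAINED PROOF OF THE MINIMAX INEQUALITY ON H-SPACES

Claude

*Autonomous unpublished manuscript*

The minimax inequality of Ding, Kim and Tan on H-spaces is proved in full generality from first principles. The proof does not use Horvath's intersection theorem, the Knaster-Kuratowski-Mazurkiewicz theorem, Brouwer's theorem, Sperner's lemma or any theorem of homology theory. Their place is taken by one short induction, which removes the members of a finite covering one at a time.

## 1. INTRODUCTION

In 1972, Fan [6] derived his minimax inequality from his earlier infinite-dimensional form [5] of the Knaster-Kuratowski-Mazurkiewicz (KKM) theorem [11]. Horvath [7] later showed that contractible sets can do the work of convex hulls, and Bardaro and Ceppitelli [1] called the resulting structures H-spaces. In 1990, Ding, Kim and Tan [3, Theorem 1] proved a two-function minimax inequality on H-spaces which need be neither compact nor Hausdorff, under a coercive condition on the larger function. For related results, see Park [17].

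The proof in [3] is a reduction to Horvath's intersection theorem, and all the difficulty lies in that theorem. Its usual proof has two stages (see [7, 8]). First, a continuous map from a simplex into the space is built by extension over successive faces. Then the KKM theorem or Brouwer's theorem is applied on the simplex. The second stage needs a proof of its own, commonly through Sperner's lemma [20] or a substitute such as those of Kuhn [12], Kulpa [13] and Petri-Voorneveld [18]. As the inequality contains Brouwer's theorem (Corollary 2 below), this stage must be counted as part of its proof.

In this paper, we give a complete proof which takes place in the H-space itself. Lemma 2 replaces the first stage, and Lemma 1, a few lines of arithmetic modulo 2, replaces the second. There is no triangulation, labelling, path-following or passage to a limit. Beyond the definitions, the only topological fact used is that an open covering of $[0,1]^k$ has a Lebesgue number.

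The ingredients are classical. Singular cubes and their subdivision are standard, see Serre [19] and Massey [15]. Lemma 2 is the acyclic carrier construction [4], and is the counterpart for chains of Horvath's map. Chains are also used in proofs of Sperner's lemma [9] and of Meshulam's homological variant of it [16], [2, Proposition 2.6]. The closest precedent known to us for Lemma 1 is Lebesgue's proof of his covering theorem [14], as presented by Ivanov [10, Section 1]. There a chain is split into the cubes which lie in a given set and those which do not, as is also done in the Mayer-Vietoris sequence. Our contribution is to split a whole system of chains at once, so that the hypotheses of Lemma 1 reproduce themselves with one set fewer. We have not met this induction in the literature.

## 2. THE MINIMAX INEQUALITY

Let $X$ be a non-empty topological space, and write $\mathcal F(X)$ for the collection of its non-empty finite subsets. Following [1], we call $(X,\{F_A\})$ an *H-space* when a non-empty contractible set $F_A\subset X$ is given for every $A\in\mathcal F(X)$, and $A\subset B$ implies $F_A\subset F_B$. A set-valued map $G$ from $X$ to $X$ is *H-KKM* when the sets $G(x)$, $x\in A$, cover $F_A$ for every $A\in\mathcal F(X)$.

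Let $I=[0,1]$. For $k\ge0$, a *$k$-cube* is a continuous map $\sigma\colon I^k\to X$; thus a $0$-cube is a point. We add one further cube $e$, whose image is empty. A *chain* is a finite formal sum of cubes with coefficients modulo 2. Note that $e\neq0$.

For $k\ge1$, the *boundary* $\partial\sigma$ of a $k$-cube is the sum of the $2k$ faces obtained by setting one coordinate equal to $0$ or $1$. The boundary of a point is $e$, and $\partial e=0$. Operations on cubes are extended to chains additively. We have $\partial\partial=0$, since the terms of $\partial\partial\sigma$ cancel in pairs.

A chain *lies in* (respectively, *misses*) a set $Y$ if the image of each of its cubes is contained in (respectively, disjoint from) $Y$. It is *small* for a family of sets if each of its cubes lies in some member of the family. All three properties are preserved by taking sums and boundaries.

A *system* on a finite set $N$ is a family $c=(c_A)$ of chains indexed by all subsets $A$ of $N$, including $\emptyset$. Define another system $Dc$ on $N$ by

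$$(Dc)_A=\partial c_A+\sum_{x\in A}c_{A\setminus\{x\}}.$$

As for any double complex, $DD=0$: in $(DDc)_A$ the term $\partial\partial c_A$ vanishes, and each of the terms $\partial c_{A\setminus\{x\}}$ and $c_{A\setminus\{x,y\}}$ occurs twice.

**LEMMA 1.** *Let $\{U_x:x\in N\}$ be a finite family of subsets of $X$. Put $U_A=\bigcap_{x\in A}U_x$, with $U_\emptyset=X$. Suppose that a system $c$ on $N$ satisfies*

- (a) *$Dc=0$;*
- (b) *every $c_A$ is small for $\{U_x:x\in N\}$;*
- (c) *every $c_A$ misses $U_A$.*

*Then $c_\emptyset=0$.*

PROOF: We use induction on $|N|$. If $N=\emptyset$, the family has no members, so the only small chain is $0$.

Otherwise fix $v\in N$ and let $M=N\setminus\{v\}$. For $A\subset M$, write

$$c_{A\cup\{v\}}=a_A+b_A,$$

where $a_A$ consists of those cubes of $c_{A\cup\{v\}}$ which lie in $U_v$, and $b_A$ of the others. Then $a$ and $b$ are systems on $M$, and the equation $(Dc)_{A\cup\{v\}}=0$ reads $c_A+(Da)_A+(Db)_A=0$. Hence the system $c'=Db$ on $M$ is also given by

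$$c'_A=c_A+\partial a_A+\sum_{x\in A}a_{A\setminus\{x\}}.\tag{$*$}$$

It satisfies the three hypotheses for the family $\{U_x:x\in M\}$:

- (a) $Dc'=DDb=0$.
- (b) No cube of $b_A$ lies in $U_v$, so each lies in some $U_x$ with $x\in M$. Thus the chains of $b$ are small, and so are those of $Db$.
- (c) Every $a_A$ lies in $U_v$ and misses $U_A\cap U_v$, so it misses $U_A$. Since $U_A\subset U_{A\setminus\{x\}}$, every term on the right of $(*)$ misses $U_A$.

By induction, $c'_\emptyset=0$. Finally, $a_\emptyset$ misses $U_\emptyset=X$, so it is $0$ or $e$. In either case $\partial a_\emptyset=0$, and $(*)$ gives $c_\emptyset=c'_\emptyset=0$. □

**LEMMA 2.** *Let $(X,\{F_A\})$ be an H-space, $N\in\mathcal F(X)$, and $\mathcal U$ an open covering of $X$. Then there is a system $c$ on $N$ such that*

- (a) *$Dc=0$;*
- (b) *every $c_A$ is small for $\mathcal U$;*
- (c) *$c_\emptyset=e$, and $c_A$ lies in $F_A$ whenever $A\ne\emptyset$.*

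PROOF: We first arrange (a) and (c). Put $c_\emptyset=e$. By induction on $|A|\ge1$, we construct $c_A$ as a sum of $|A|!$ cubes in $F_A$, of dimension $|A|-1$ and not necessarily distinct, with $\partial c_A=\sum_{x\in A}c_{A\setminus\{x\}}$. If $|A|=1$, any point of $F_A$ will do.

Let $|A|=k+2\ge2$. The chain $z=\sum_{x\in A}c_{A\setminus\{x\}}$ is a sum of $|A|!$ cubes of dimension $k$ in $F_A$. Also $\partial z=0$, because each $c_{A\setminus\{x,y\}}$ occurs twice in $\partial z$. Choose a continuous $h\colon I\times F_A\to F_A$ such that $h(0,\cdot)$ is the identity and $h(1,\cdot)$ has a constant value $p$. For cubes in $F_A$, define $(P\sigma)(s,t)=h(s,\sigma(t))$ and $Pe=0$. If $\sigma$ is a $k$-cube, listing the faces of $P\sigma$ gives

$$\partial P\sigma=\sigma+\pi+P\partial\sigma,$$

where $\pi$ is the constant $k$-cube with value $p$. Sum this over the terms of $z$. Since $|A|!$ is even, the copies of $\pi$ cancel and $\partial Pz=z$. Take $c_A=Pz$.

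To obtain (b), cut $I^k$ into cubes of side $1/m$. That is, put $Se=e$ and, for a $k$-cube $\sigma$,

$$S\sigma=\sum_{j\in\{0,\dots,m-1\}^k}\sigma_j,\qquad \sigma_j(t)=\sigma\Big(\frac{j+t}{m}\Big).$$

Each inner face of the grid occurs twice in $\partial S\sigma$, and the outer faces add up to $S\partial\sigma$. So $\partial S=S\partial$, and the system $(Sc_A)$ still satisfies (a) and (c). For each of the finitely many cubes $\sigma\ne e$ in $c$, the open covering $\{\sigma^{-1}(U):U\in\mathcal U\}$ has a Lebesgue number. Hence $(Sc_A)$ satisfies (b) when $m$ is large. □

**THEOREM 1.** (Ding-Kim-Tan) *Suppose that $(X,\{F_A\})$ is an H-space and that the functions $\phi,\psi\colon X\times X\to[-\infty,\infty]$ have the following properties:*

- (a) *$\phi\le\psi$ on $X\times X$;*
- (b) *$\phi(x,\cdot)$ is lower semicontinuous for every $x\in X$;*
- (c) *$x\mapsto\{y\in X:\psi(x,y)\le0\}$ is an H-KKM map;*
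- (d) *for some $x_0\in X$ and some non-empty closed compact set $K\subset X$, we have $\psi(x_0,\cdot)>0$ on $X\setminus K$.*

*Then some $\hat y\in K$ satisfies $\phi(x,\hat y)\le0$ for every $x\in X$.*

PROOF: Suppose not. Then the sets $V_x=\{y\in X:\phi(x,y)>0\}$, which are open by (b), cover $K$. Choose $N\in\mathcal F(X)$ containing $x_0$ such that $K\subset\bigcup_{x\in N}V_x$. Put $U_{x_0}=V_{x_0}\cup(X\setminus K)$, and $U_x=V_x$ for the other $x\in N$. These sets form an open covering of $X$.

By (a) and (d), $\psi(x,\cdot)>0$ on $U_x$. Hence, by (c), $F_A\cap U_A=\emptyset$ for every non-empty $A\subset N$. Also, $e$ misses $U_\emptyset$. The system which Lemma 2 provides for this covering therefore satisfies the hypotheses of Lemma 1. Thus $e=c_\emptyset=0$, a contradiction. □

This proves Theorem 1 of [3], whose further assumption $\psi(x,x)\le0$ was not needed. Theorem 2 of [3] is the same statement with (c) written out, and Theorems 3 to 7 of [3] are reformulations of it.

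EXAMPLE 1. Let $N=\{u,v\}$ in the proof above. Then $c_{\{u\}}$ is a point outside $U_u$, $c_{\{v\}}$ is a point outside $U_v$, and $c_N$ is a finely divided path which joins them and misses $U_u\cap U_v$. In this case Lemma 1 expresses the connectedness of an interval.

REMARK. We indicate where the saving over earlier proofs occurs. Lemma 2 does about the same work as the construction of Horvath's map, with addition of chains in place of extension and gluing. The saving lies in what follows it.

- (1) The proof through Sperner's lemma needs triangulations of arbitrarily small mesh, the fact that an inner facet belongs to exactly two simplices, a labelling, and an inductive parity count (see [9]). Lemma 1 is indifferent to how the cubes fit together. It uses only $\partial\partial=0$ and the fact that a face lies wherever its cube does.
- (2) The cubical proofs [12, 13] use a grid, as we do, but go on to triangulate it and to examine neighbouring simplices. The proof in [18] avoids triangulations by means of a path-following algorithm and a limit. In each case the result must still be transferred to the H-space.
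- (3) Lebesgue's method splits a single chain. It must then control the position of the new chain relative to the faces of the cube, and prove it non-zero by intersections with planes or by projections [10, Lemmas 1.1, 1.2 and 1.4]. Here both tasks are done by the identity $(*)$.

## 3. INTERSECTION AND FIXED POINT THEOREMS

The results on which the usual proof depends can now be read off from Theorem 1. The first is Horvath's intersection theorem in the form used in [3, Lemma 1].

**COROLLARY 1.** *Let $G$ be an H-KKM map with closed values on an H-space $(X,\{F_A\})$, and suppose that $G(x_0)$ is compact for some $x_0\in X$. Then the sets $G(x)$, $x\in X$, have a common point.*

PROOF: Let $\phi(x,y)=\psi(x,y)$ be $0$ if $y\in G(x)$ and $1$ otherwise. Apply Theorem 1 with $K=G(x_0)$, which is non-empty since it contains $F_{\{x_0\}}$. □

The second is Brouwer's theorem, by the familiar deduction from Fan's inequality.

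**COROLLARY 2.** *Every continuous map $f$ of a non-empty compact convex set $X\subset\mathbb R^n$ into itself has a fixed point.*

PROOF: Take $F_A=\operatorname{co}(A)$, $K=X$ and $\phi(x,y)=\psi(x,y)=\langle f(y)-y,\,x-y\rangle$. If $y=\sum_{x\in A}\lambda_xx$ is a convex combination, then $\sum_{x\in A}\lambda_x\psi(x,y)=0$. So condition (c) of Theorem 1 holds, and the other conditions are clear. Putting $x=f(\hat y)$ in the conclusion gives $\|f(\hat y)-\hat y\|^2\le0$. □
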